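\documentclass{llncs}

\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\fa}{\forall}
\newcommand{\ex}{\exists}
\newcommand{\imp}{\Rightarrow}
\newcommand{\rul}[3]{\dfrac{#1}{#2}\,\mbox{\scriptsize #3}}
\newcommand{\cov}[1]{\langle #1 \rangle}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sD}{\mathcal{D}}

\begin{document}
\title{Completeness, Refinements, and Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a short proof that Dowek and Jiang's contraction-free Sequent
Calculus is sound and complete for Constructive Predicate Logic, and
deduce the decidability of the fragments they consider. One model, built
on a preorder of contexts, replaces their three successive admissibility
theorems.
\end{abstract}

\section{Introduction}

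This paper gives a direct passage from Constructive Natural Deduction to
a sequent calculus in the style of Vorob'ev, Hudelmaier, Dyckhoff, and
Negri, quantifiers included.

The calculus is the system $\sD$ of Dowek and Jiang \cite{DJ}. Their
paper contains several results. We regard as its main theorem the one in
which it culminates: $\sD$ is sound and complete for Constructive
Predicate Logic, and hence provability is decidable for the propositions
in which every quantifier either occurs under no implication or is a
negative existential one. They reach $\sD$ in three steps. Gentzen's
cut-elimination theorem leads from Natural Deduction to a system $\sG$.
The admissibility of contraction leads to a system $\sK$. Finally, the
left implication rule of $\sK$ is shown to be admissible in $\sD$, with a
method similar to that of Dyckhoff and Negri \cite{DN}, which rests on
inversion lemmas and auxiliary admissible rules.\footnote{The details of
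the last two steps are deferred in \cite{DJ} to a long version. Our
comparison relies on the outline given in \cite{DJ} itself.}

Shorter arguments are known for the propositional calculus G4ip. They
proceed by induction on the weight of sequents, starting from the
structural properties of a Kleene style calculus
\cite{Dyckhoff92,Dyckhoff18,Iemhoff}, or they extract a counter-model from
a terminating proof search \cite{PintoDyckhoff,Svejdar}. In both cases,
premises must be smaller than conclusions, and this fails for three rules
of $\sD$. Another route to G4ip goes through a focused calculus
\cite{DL}.

We use instead a model whose worlds are contexts. Such models are usually
ordered by inclusion. This does not suit a rule such as
$$\rul{\Gamma, D \imp B, C \vdash D \qquad \Gamma, B \vdash G}
      {\Gamma, (C \imp D) \imp B \vdash G}{}$$
where the hypothesis $(C \imp D) \imp B$ is missing from both premises.
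So we change the order: replacing this hypothesis with $D \imp B, C$, or
with $B$, is declared to make the context greater. When a hypothesis
$A \imp B$ is needed in a greater context, either it is still there and
the rule applies, or it has been replaced and an induction on $A$ shows
that its replacement does the same job.

Completeness then takes one routine induction over Natural Deduction
proofs and one induction over propositions. It uses no cut-elimination
theorem, no permutation of rules, and no inversion, weakening, or
contraction lemma for a sequent calculus. The systems $\sG$ and $\sK$ are
no longer needed as intermediate steps, and the same argument proves
their completeness as well.

The general scheme is that of normalization by evaluation \cite{BS} and
of semantic cut-elimination \cite{Okada}. More precisely, our closure
operation and our two-level interpretation of propositions are adapted
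from Ilik's continuation-passing models \cite{Ilik}, and Lemmas
\ref{closure} and \ref{validity} are standard in that setting. Closing a
context under some easy consequences is also a known device: the
propositional clauses in the left column of Definition \ref{refinement}
are used by Fiorentini and Ferrari \cite{FF}. What we add is the preorder
obtained with the right column, and the third statement of Lemma
\ref{key}, which lets the induction go through for this preorder.

The systems are recalled in Section \ref{secsystems}. The model is built
in Section \ref{secmodel} and completeness is proved in Section
\ref{seccomplete}. Section \ref{secdecidable} deduces the decidability
results. It ends with an independent short proof of the decidability of
Alternating Pushdown Systems, which are also treated in \cite{DJ}.

\section{Natural Deduction and Sequent Calculi}
\label{secsystems}

\subsection{The systems}

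Consider any language of predicate logic, possibly with function symbols.
Propositions are taken up to renaming of bound variables, substitution
avoids capture, and $P$ denotes an atomic proposition. The {\em size} of
a proposition is its number of connectives and quantifiers, so it is
unchanged by substitution. A {\em context} is a finite multiset of
propositions.

\begin{figure}[t]
{\small
$$\begin{array}{l@{\qquad}l}
\rul{}{\Gamma, P \vdash P}{axiom}
\\[3ex]
\rul{}{\Gamma, \bot \vdash G}{$\bot$-left}
&
\rul{}{\Gamma \vdash \top}{$\top$-right}
\\[3ex]
\rul{\Gamma, C, D \vdash G}{\Gamma, C \wedge D \vdash G}{$\wedge$-left}
&
\rul{\Gamma \vdash C \quad \Gamma \vdash D}
    {\Gamma \vdash C \wedge D}{$\wedge$-right}
\\[3ex]
\rul{\Gamma, C \vdash G \quad \Gamma, D \vdash G}
    {\Gamma, C \vee D \vdash G}{$\vee$-left}
&
\rul{\Gamma \vdash E}{\Gamma \vdash C \vee D}
    {$\vee$-right, $E \in \{C,D\}$}
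\\[3ex]
\rul{\Gamma, C \vdash G}{\Gamma, \ex x\,C \vdash G}
    {$\ex$-left, $x$ not free in $\Gamma, G$}
&
\rul{\Gamma \vdash (t/x)C}{\Gamma \vdash \ex x\,C}{$\ex$-right}
\\[3ex]
&
\rul{\Gamma, C \vdash D}{\Gamma \vdash C \imp D}{$\imp$-right}
\\[3ex]
&
\rul{\Gamma \vdash C}{\Gamma \vdash \fa x\,C}
    {$\fa$-right, $x$ not free in $\Gamma$}
\end{array}$$}
\caption{The rules common to $\sG$, $\sK$, and $\sD$ \label{common}}
\end{figure}

\begin{figure}[t]
{\small
$$\begin{array}{c}
\rul{\Gamma, P, B \vdash G}{\Gamma, P, P \imp B \vdash G}
    {$\imp$-left$_{\mathit{axiom}}$}
\qquad
\rul{\Gamma, B \vdash G}{\Gamma, \top \imp B \vdash G}{$\imp$-left$_\top$}
\\[3ex]
\rul{\Gamma, C \imp B \vdash C \quad \Gamma, D \imp B \vdash D
     \quad \Gamma, B \vdash G}
    {\Gamma, (C \wedge D) \imp B \vdash G}{$\imp$-left$_\wedge$}
\\[3ex]
\rul{\Gamma, C \imp B, D \imp B \vdash E \quad \Gamma, B \vdash G}
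    {\Gamma, (C \vee D) \imp B \vdash G}
    {$\imp$-left$_\vee$, $E \in \{C,D\}$}
\\[3ex]
\rul{\Gamma, D \imp B, C \vdash D \quad \Gamma, B \vdash G}
    {\Gamma, (C \imp D) \imp B \vdash G}{$\imp$-left$_\imp$}
\\[3ex]
\rul{\Gamma, (\fa x\,C) \imp B \vdash C \quad \Gamma, B \vdash G}
    {\Gamma, (\fa x\,C) \imp B \vdash G}
    {$\imp$-left$_\fa$, $x$ not free in $\Gamma, B$}
\\[3ex]
\rul{\Gamma, (\ex x\,C) \imp B \vdash (t/x)C \quad \Gamma, B \vdash G}
    {\Gamma, (\ex x\,C) \imp B \vdash G}{$\imp$-left$_\ex$}
\end{array}$$}
\caption{The left implication rules of $\sD$ \label{leftimp}}
\end{figure}

\begin{definition}[The systems $\sG$, $\sK$, and $\sD$ \cite{DJ}]
The three systems contain the rules of Figure \ref{common}. In addition,
$\sG$ contains
{\small
$$\rul{\Gamma, A, A \vdash G}{\Gamma, A \vdash G}{contraction}
\quad
\rul{\Gamma \vdash A \quad \Gamma, B \vdash G}
    {\Gamma, A \imp B \vdash G}{$\imp$-left}
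\quad
\rul{\Gamma, (t/x)C \vdash G}{\Gamma, \fa x\,C \vdash G}{$\fa$-left}$$}
$\sK$ contains
{\small
$$\rul{\Gamma, A \imp B \vdash A \quad \Gamma, B \vdash G}
      {\Gamma, A \imp B \vdash G}{contr-$\imp$-left}
\qquad
\rul{\Gamma, \fa x\,C, (t/x)C \vdash G}{\Gamma, \fa x\,C \vdash G}
    {contr-$\fa$-left}$$}
and $\sD$ contains contr-$\fa$-left and the rules of Figure
\ref{leftimp}.
\end{definition}

The rule contr-$\fa$-left is derivable in $\sG$, with $\fa$-left and
contraction, so we may use it in all three systems.

Constructive Natural Deduction consists of the axiom $\Gamma, A \vdash A$
for every $A$, the right rules of Figure \ref{common}, and the following
elimination rules, whose leftmost premise is called {\em major}
{\small
$$\rul{\Gamma \vdash \bot}{\Gamma \vdash A}{}
\qquad
\rul{\Gamma \vdash C \wedge D}{\Gamma \vdash E}{$E \in \{C,D\}$}
\qquad
\rul{\Gamma \vdash C \imp D \quad \Gamma \vdash C}{\Gamma \vdash D}{}
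\qquad
\rul{\Gamma \vdash \fa x\,C}{\Gamma \vdash (t/x)C}{}$$
$$\rul{\Gamma \vdash C \vee D \quad \Gamma, C \vdash A
       \quad \Gamma, D \vdash A}{\Gamma \vdash A}{}
\qquad
\rul{\Gamma \vdash \ex x\,C \quad \Gamma, C \vdash A}{\Gamma \vdash A}
    {$x$ not free in $\Gamma, A$}$$}

\subsection{Soundness}

\begin{lemma}[Soundness]
\label{soundness}
Every rule of $\sG$, $\sK$, and $\sD$ is admissible in Natural Deduction.
\end{lemma}

\begin{proof}
Hypotheses can be added throughout a Natural Deduction proof, after
renaming its eigenvariables. Using the two rules for $\imp$, it follows
that proofs compose: if $\Delta \vdash E$ is provable and each element of
$\Delta$ is provable from $\Gamma$, then $\Gamma \vdash E$ is provable.
This gives contraction and, with the corresponding elimination rules, the
left rules for $\bot$, $\wedge$, $\vee$, $\fa$, and $\ex$.

For a left implication rule, with conclusion $\Gamma, A \imp B \vdash G$,
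it suffices to prove $B$ from $\Gamma, A \imp B$ and to compose with the
last premise. In three cases a proof of $A$ is not immediately at hand.
For $\imp$-left$_\vee$, the hypothesis $A \imp B$ yields $C \imp B$ and
$D \imp B$, so the first premise yields $E$, hence $A$. For
$\imp$-left$_\imp$, it yields $D \imp B$, so the first premise yields
$C \imp D$. For $\imp$-left$_\wedge$, assume $C$. Then $A \imp B$ yields
$D \imp B$, the second premise yields $D$, and we get $B$. Discharging
$C$, we have proved $C \imp B$. The first premise now yields $C$, and we
get $B$. \qed
\end{proof}

\section{Refinements, Cones, and Validity}
\label{secmodel}

Fix one of the systems $\sG$, $\sK$, $\sD$. We say that $\Gamma$ {\em
proves} $G$ if the sequent $\Gamma \vdash G$ has a proof in this system.

\subsection{Refinements}

The following table records how the rules of $\sD$, read upwards, replace
a hypothesis.

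\begin{definition}[Refinement, Covering]
\label{refinement}
A {\em refinement} of a proposition is a list of propositions given by
one of the clauses
$$\begin{array}{rcl@{\qquad\qquad}rcl}
C \wedge D & \leadsto & C, D &
(C \wedge D) \imp B & \leadsto & C \imp B\\
C \vee D & \leadsto & C &
(C \wedge D) \imp B & \leadsto & D \imp B\\
C \vee D & \leadsto & D &
(C \vee D) \imp B & \leadsto & C \imp B,\ D \imp B\\
\ex x\,C & \leadsto & (t/x)C &
(C \imp D) \imp B & \leadsto & D \imp B,\ C\\
A \imp B & \leadsto & B
\end{array}$$
Let $\Gamma^*$ be the least set that contains the elements of $\Gamma$
and that contains a proposition whenever it contains all the elements of
one of its refinements. The context $\Gamma$ {\em covers} the elements of
$\Gamma^*$, and the lists of such elements.
\end{definition}

Thus $\Gamma$ covers $A$ if and only if it contains $A$ or covers a
refinement of $A$.

\begin{definition}[Preorder, Cone]
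A context $\Delta$ is {\em above} $\Gamma$ if
$\Gamma^* \subseteq \Delta^*$, or equivalently if $\Delta$ covers every
element of $\Gamma$. A {\em cone} is a set of contexts that is upward
closed for this preorder. We write $\cov{A}$ for the cone of the contexts
that cover $A$.
\end{definition}

Adding a hypothesis to $\Gamma$, or replacing a hypothesis with one of
its refinements, gives a context above $\Gamma$. Unions and intersections
of cones are cones. We do not assume that the contexts proving a given
proposition form a cone.

\subsection{Closure of a cone}

\begin{definition}[Reduction, Closure]
A context $\Gamma$ {\em reduces} to a cone $X$ if, for every proposition
$G$,
\begin{center}
if all the contexts of $X$ above $\Gamma$ prove $G$, then $\Gamma$ proves
$G$.
\end{center}
The {\em closure} $\overline{X}$ of $X$ is the cone of the contexts
$\Gamma$ such that every context above $\Gamma$ reduces to $X$.
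\end{definition}

So a cone is included in $\overline{X}$ if and only if each of its
elements reduces to $X$.

\begin{lemma}[Closure]
\label{closure}
Let $U$, $X$, and $Y$ be cones.
\begin{enumerate}
\item[(a)] $X \subseteq \overline{X}$.
\item[(b)] If $U \cap X \subseteq \overline{Y}$, then
$U \cap \overline{X} \subseteq \overline{Y}$. In particular, if
$X \subseteq \overline{Y}$, then $\overline{X} \subseteq \overline{Y}$.
\item[(c)] If all the contexts of $X$ prove $G$, so do all those of
$\overline{X}$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a context is above itself, the elements of $X$ and those of
$\overline{X}$ reduce to $X$. This gives (a) and (c). For (b), let
$\Gamma \in U \cap \overline{X}$ and assume that the contexts of $Y$
above $\Gamma$ prove $G$. A context $\Delta$ of $X$ above $\Gamma$ is in
$U \cap X$, so it reduces to $Y$. The contexts of $Y$ above $\Delta$ are
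above $\Gamma$, so $\Delta$ proves $G$. Since $\Gamma$ reduces to $X$, it
proves $G$. Hence $\Gamma$ reduces to $Y$. \qed
\end{proof}

\subsection{Validity}

\begin{definition}[Interpretation]
The cones $|A|$ and $\sem{A} = \overline{|A|}$ are defined by induction
on the size of $A$
$$\begin{array}{rcl@{\qquad\qquad}rcl}
|P| & = & \cov{P}\\
|\top| & = & \mbox{all contexts} & |\bot| & = & \varnothing\\
|C \wedge D| & = & \sem{C} \cap \sem{D} &
|C \vee D| & = & \sem{C} \cup \sem{D}\\
|\fa x\,C| & = & \bigcap_t \sem{(t/x)C} &
|\ex x\,C| & = & \bigcup_t \sem{(t/x)C}
\end{array}$$
$$|C \imp D| = \{\Gamma \mid \mbox{every context of $\sem{C}$ above
$\Gamma$ is in $\sem{D}$}\}$$
where $t$ ranges over all terms, open or closed.
\end{definition}

Note that $|A| \subseteq \sem{A}$, and that a cone $U$ is included in
$|C \imp D|$ if and only if $U \cap \sem{C} \subseteq \sem{D}$.

\begin{lemma}[Validity]
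\label{validity}
If $\Gamma \vdash A$ is provable in Natural Deduction, then
$\bigcap_{B \in \Gamma} \sem{\sigma B} \subseteq \sem{\sigma A}$ for
every substitution $\sigma$.
\end{lemma}

\begin{proof}
By induction on the proof. Let $U$ be the intersection, which contains
all contexts if $\Gamma$ is empty. Let $\sigma_t$ be $\sigma$ modified to
map $x$ to $t$. The case of the axiom is trivial.

For a right rule, the induction hypotheses and the definition of
$|\sigma A|$ give $U \subseteq |\sigma A|$. In the case of $\fa$-right,
the hypothesis is used with each $\sigma_t$, which leaves $U$ unchanged.

For an elimination rule with major premise $\Gamma \vdash M$, the
induction hypothesis gives $U \subseteq \overline{|\sigma M|}$. By Lemma
\ref{closure}(b), it suffices to show
$U \cap |\sigma M| \subseteq \sem{\sigma A}$. For $\bot$, $\wedge$, and
$\fa$, this follows from the definition of $|\sigma M|$. For $\imp$,
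$\vee$, and $\ex$, it follows from this definition and the induction
hypotheses for the other premises. In the case of $\ex$, the hypothesis
is used with each $\sigma_t$, which changes neither $U$ nor $\sigma A$.
\qed
\end{proof}

\section{From validity to proofs}
\label{seccomplete}

\begin{lemma}[Key lemma]
\label{key}
For every proposition $A$,
\begin{enumerate}
\item[(1)] $\cov{A} \subseteq \sem{A}$, and hence
$\overline{\cov{A}} \subseteq \sem{A}$,
\item[(2)] every context of $\sem{A}$ proves $A$,
\item[(3)] $\cov{A \imp B} \cap \sem{A} \subseteq \overline{\cov{B}}$, for
every proposition $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the three statements together, by induction on the size of $A$.
The size of $B$ plays no role.

\medskip\noindent{\em Statement (1).}
The second inclusion follows from the first by Lemma \ref{closure}(b).
\begin{itemize}
\item If $A$ is atomic or $\top$, then $\cov{A} \subseteq |A|$ by
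definition.

\item If $A = C \imp D$, then
$\cov{A} \cap \sem{C} \subseteq \overline{\cov{D}} \subseteq \sem{D}$, by
(3) for $C$ and (1) for $D$. So $\cov{A} \subseteq |A|$.

\item If $A = \fa x\,C$, it has no refinement, so each context of
$\cov{A}$ contains $A$. By contr-$\fa$-left, this context reduces to
$\cov{(t/x)C}$, for every $t$. With (1) for $(t/x)C$, we get
$\cov{A} \subseteq \overline{\cov{(t/x)C}} \subseteq \sem{(t/x)C}$. So
$\cov{A} \subseteq |A|$.

\item If $A$ is $\bot$, $C \wedge D$, $C \vee D$, or $\ex x\,C$, then, by
(1) for smaller propositions, every context that covers a refinement of
$A$ is in $|A|$. Any other context of $\cov{A}$ has the form
$\Gamma', A$. For every $G$, the left rule for $A$, with a fresh variable
in the case of $\ex$, deduces $\Gamma', A \vdash G$ from zero, one, or
two premises $\Gamma', \Theta \vdash G$, where $A \leadsto \Theta$. The
contexts $\Gamma', \Theta$ are above $\Gamma', A$ and in $|A|$. So every
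context of $\cov{A}$ reduces to $|A|$.
\end{itemize}

\noindent{\em Statement (2).}
By Lemma \ref{closure}(c), it suffices to consider $\Gamma \in |A|$, so
$A$ is not $\bot$. If $A$ is atomic, it has no refinement, so $\Gamma$
contains $A$ and the axiom applies. If $A = C \imp D$, the context
$\Gamma, C$ is above $\Gamma$ and is in $\sem{C}$ by (1). So it is in
$\sem{D}$, it proves $D$ by (2), and $\imp$-right applies. In the other
cases, the definition of $|A|$ and (2) for smaller propositions give the
premises of a right rule for $A$. For $\fa$, take $t$ to be a fresh
variable.

\medskip\noindent{\em Statement (3).}
By Lemma \ref{closure}(b), it suffices to show that each
$\Gamma \in \cov{A \imp B} \cap |A|$ reduces to $\cov{B}$.

Assume first that $\Gamma$ covers a refinement of $A \imp B$. If this
refinement is $B$, then $\Gamma \in \cov{B}$ and we are done. Otherwise,
we find $E \in \{C, D\}$ such that
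$\Gamma \in \cov{E \imp B} \cap \sem{E}$, and conclude with (3) for $E$.
\begin{itemize}
\item If $A = C \wedge D$, then $\Gamma$ covers one of $C \imp B$ and
$D \imp B$, and is in both $\sem{C}$ and $\sem{D}$.
\item If $A = C \vee D$, then $\Gamma$ covers both $C \imp B$ and
$D \imp B$, and is in one of $\sem{C}$ and $\sem{D}$.
\item If $A = C \imp D$, then $\Gamma$ covers $D \imp B$ and $C$. It is
in $\sem{C}$ by (1), hence in $\sem{D}$.
\end{itemize}

Assume now that $\Gamma = \Gamma', A \imp B$. Let $G$ be proved by all
the contexts of $\cov{B}$ above $\Gamma$. In particular, $\Gamma', B$
proves $G$. We must show that $\Gamma$ proves $G$.

In $\sK$ and $\sG$, we use the fact that $\Gamma$ proves $A$, by (2),
just established for $A$. In $\sK$, we apply contr-$\imp$-left. In $\sG$,
we note that $\Gamma, B$ also proves $G$, and apply $\imp$-left and
contraction.

In $\sD$, we apply the rule of Figure \ref{leftimp} that corresponds to
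$A$. As $\Gamma \in |A|$, the proposition $A$ is not $\bot$, and it
belongs to $\Gamma'$ if it is atomic. This settles the cases where $A$ is
atomic or $\top$. In the other cases, the premises still to be proved are
$$\begin{array}{l@{\qquad}l@{\qquad}l}
A = C \wedge D & \Gamma', E \imp B \vdash E
  & \mbox{for $E = C$ and for $E = D$}\\
A = C \vee D & \Gamma', C \imp B, D \imp B \vdash E
  & \mbox{for an $E \in \{C,D\}$ with $\Gamma \in \sem{E}$}\\
A = C \imp D & \Gamma', D \imp B, C \vdash D\\
A = \fa x\,C & \Gamma \vdash C
  & \mbox{for $x$ chosen fresh}\\
A = \ex x\,C & \Gamma \vdash (t/x)C
  & \mbox{for a $t$ with $\Gamma \in \sem{(t/x)C}$}
\end{array}$$
Each has the form $\Delta \vdash E$, with $\Delta$ above $\Gamma$ and $E$
smaller than $A$. Moreover, $\Delta \in \sem{E}$. In the third line, this
is because $\Gamma \in |C \imp D|$ and $\Delta \in \sem{C}$ by (1). In
the other lines, $\Gamma$ is already in the cone $\sem{E}$. So $\Delta$
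proves $E$, by (2). \qed
\end{proof}

\begin{theorem}[Soundness and Completeness]
\label{main}
Constructive Natural Deduction and the systems $\sG$, $\sK$, and $\sD$
prove the same sequents.
\end{theorem}

\begin{proof}
Fix one of the three sequent calculi. By Lemma \ref{soundness}, the
sequents it proves are provable in Natural Deduction. Conversely, let
$\Gamma \vdash A$ be provable in Natural Deduction. For each $B$ in
$\Gamma$, we have $\Gamma \in \cov{B} \subseteq \sem{B}$, by Lemma
\ref{key}(1). So $\Gamma \in \sem{A}$, by Lemma \ref{validity} with the
identity substitution, and $\Gamma$ proves $A$, by Lemma \ref{key}(2).
\qed
\end{proof}

The admissibility results that serve as steps in \cite{DJ} are now
consequences, since the rules concerned are admissible in Natural
Deduction.

\begin{corollary}[Admissibility]
Weakening, contraction, cut, and contr-$\imp$-left are admissible in each
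of $\sG$, $\sK$, and $\sD$.
\end{corollary}

We also recover Theorem 3 of \cite{DJ}. Let $f$ be the translation such
that $f(C \imp D) = [C] \imp f(D)$ when $C$ is not atomic, and that
commutes with all the other constructions. Let $\mathcal{A}$ consist of
the axiom and the right rules of Natural Deduction, and of a rule {\em
delay} that proves $\Gamma, [C] \vdash B$ from no premise.

\begin{corollary}[Atomic contexts]
If the elements of $\Gamma$ are atomic and $\Gamma \vdash A$ is provable
in Natural Deduction, then $\Gamma \vdash f(A)$ has a proof in
$\mathcal{A}$ whose delay leaves are provable in Natural Deduction once
their brackets are erased.
\end{corollary}

\begin{proof}
By induction on a proof of $\Gamma \vdash A$ in $\sK$. No left rule
applies, so the last rule is in $\mathcal{A}$. Its premises have atomic
contexts, except for a premise $\Gamma, C \vdash D$ of $\imp$-right with
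$C$ not atomic. In this case, we prove $\Gamma, [C] \vdash f(D)$ with the
delay rule, and erasing the brackets gives back the provable sequent
$\Gamma, C \vdash D$. \qed
\end{proof}

\section{Decidability results}
\label{secdecidable}

\subsection{Fragments of Constructive Predicate Logic}

In a sequent $\Gamma \vdash G$, the proposition $G$ is {\em positive},
the elements of $\Gamma$ are {\em negative}, and the polarity changes on
passing to the left-hand side of an implication. An occurrence of a
quantifier is {\em shallow} if it is in $G$, under no implication. A
proposition $A$ is identified with the sequent $\vdash A$.

The first fragment below is the one obtained in \cite{DJ} from $\sD$. It
contains the prenex propositions. The second is the one obtained there
from $\sK$. It contains the remaining fragment of \cite{DJ}, where
implications have atomic left-hand sides. Given Theorem \ref{main}, the
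argument is the usual proof search with meta-variables.

\begin{theorem}[Decidability]
Provability in Constructive Predicate Logic is decidable for
\begin{enumerate}
\item[(1)] the sequents in which each quantifier is shallow or is a
negative existential quantifier,
\item[(2)] the sequents with no negative implication and no negative
universal quantifier.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, we may search for a proof in $\sD$ in case (1),
and in $\sK$ in case (2). In case (1), the rules contr-$\fa$-left,
$\imp$-left$_\fa$, and $\imp$-left$_\ex$ do not apply, as they require a
universal or a positive existential quantifier in a hypothesis. In case
(2), the rules contr-$\fa$-left and contr-$\imp$-left do not apply. The
other rules, read upwards, preserve polarities and keep shallow
quantifiers shallow, so the search stays in the fragment. In these rules,
each premise is obtained from the conclusion by replacing one proposition
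with smaller ones, and possibly deleting another. So the multiset of the
sizes of the propositions of the sequent decreases for the multiset
order, which is well-founded \cite{DM}.

It remains to deal with the choice of terms. Define a {\em schematic
proof} as a proof built from the root with three changes. The rule
$\ex$-right uses a new meta-variable as its term. The rules $\fa$-right
and $\ex$-left use a new variable. In the axiom and in
$\imp$-left$_{\mathit{axiom}}$, the two atoms required to be equal may
differ, and we record an equation between them. New names are determined
by the position in the tree. There are now finitely many choices at each
step, and the multiset still decreases. Hence a sequent has finitely many
schematic proofs, and they can be listed.

A {\em solution} of a schematic proof is a substitution $\theta$ for the
meta-variables that unifies the equations, and such that the variable of
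each $\fa$-right or $\ex$-left inference occurs in no $\theta Z$, for $Z$
a meta-variable in the conclusion of this inference. Applying a solution
gives a proof, any remaining meta-variables being read as fresh
variables. Conversely, every proof is obtained in this way, up to
renaming of the variables that are not free in its root.

Finally, treat ordinary variables as constants. Unifiability is
decidable, and unifiable equations have a computable most general unifier
$\mu$ \cite{Robinson}. Every unifier $\theta$ is an instance of $\mu$, so
an ordinary variable that occurs in $\mu Z$ occurs in $\theta Z$. Thus
there is a solution if and only if $\mu$ exists and is a solution, which
can be checked. \qed
\end{proof}

\subsection{Alternating Pushdown Systems}

For Alternating Pushdown Systems too, a model can replace the
transformation of proofs, if only decidability is wanted. The result goes
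back at least to \cite{BEM} and is obtained in \cite{DJ} by saturation.
The argument below is an instance of the classical filtration method. It
is independent of the previous sections.

Consider finitely many unary function symbols, a constant $\varepsilon$,
and $n$ unary predicate symbols. Closed terms are identified with words.
An {\em Alternating Pushdown System} is a finite set of rules of the
forms
{\small
$$\rul{P_1(x)\ ...\ P_k(x)}{Q(\gamma(x))}{}
\quad
\rul{}{Q(\varepsilon)}{}
\quad
\rul{P_1(\gamma(x))\ P_2(x)\ ...\ P_k(x)}{Q(x)}{}
\quad
\rul{P_1(x)\ ...\ P_k(x)}{Q(x)}{}$$}

\begin{theorem}[Small models]
If $w$ is a word of length $\ell$, then $Q(w)$ is provable in an
Alternating Pushdown System if and only if it holds in every model of the
rules with at most $\ell + 1 + 2^n$ elements. Hence the provability of
closed atomic propositions is decidable.
\end{theorem}

\begin{proof}
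A provable proposition holds in every model. For the converse, let $T(v)$
be the set of the predicate symbols $P$ such that $P(v)$ is provable. Let
$W$ consist of the $\ell + 1$ suffixes of $w$ and of one word for each
value taken by $T$. On the domain $W$, interpret $\varepsilon$ as itself
and $P$ as $\{v \in W \mid P \in T(v)\}$. Let $\gamma$ map $v$ to
$\gamma v$ if this word is in $W$, and otherwise to some $v' \in W$ such
that $T(v') = T(\gamma v)$.

When $x$ has the value $v$, the proposition $P(x)$ holds exactly when
$P(v)$ is provable, and $P(\gamma(x))$ exactly when $P(\gamma v)$ is.
Likewise, $P(\varepsilon)$ holds exactly when it is provable. So this
structure is a model of the rules. The word $w$ denotes itself in it, so
if $Q(w)$ holds, it is provable. Decidability follows by enumerating the
structures of size at most $\ell + 1 + 2^n$. \qed
\end{proof}

\end{document}
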